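# Discretising exponential families without compactness: the optimal number of bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anaya-Izquierdo, Critchley, Marriott and Vos showed that an exponential family whose sufficient statistic has compact range can be binned with a small additive change in its information geometry. This paper removes the compactness condition and counts the bins. For every $d$-dimensional family with a log-concave carrier, one finite partition retains a fraction $1-\epsilon^2$ of the Fisher information, in every direction and at every point of the natural parameter space. It also reproduces the skewness, connections and curvatures to $O(\epsilon^2)$ in the Fisher norm. The number of bins depends only on $d$ and $\epsilon$. Its optimal worst-case order is $\epsilon^{-1}\log(1/\epsilon)$ for $d=1$, and $\epsilon^{-(2d-1)}$ for $d=2$ and all $d\ge4$. For $d=3$ it is determined up to one logarithmic factor.

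## 1 Introduction

The passage from a continuous model to a finite one has been studied in three ways. The first is the computational information geometry of [2], which places a model in a simplex by binning. Theorem 4.2 of that paper justifies this step when the sufficient statistic has compact range, and infinite dimensional simplices are proposed there for the remaining cases. The second is quantisation theory. At a fixed parameter value, of order $\epsilon^{-d}$ bins give a Fisher information loss of $\epsilon^2$; see [9] and [12]. The best bins depend on the unknown parameter, and [13] shows that, for one-bit observations, this dependence can prevent uniformly optimal efficiency. The third is Lê's theorem, reviewed in [15], which immerses any statistical manifold in a simplex that is finite when the manifold is compact. That immersion need not come from a function of the data.

This paper has three objectives: (1) to show that a finite simplex suffices without compactness of either the sample space or the parameter space, (2) to replace additive errors by relative errors, which stay meaningful where the Fisher information is nearly singular, and (3) to find how many bins this requires.

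The key idea is that bins need not be connected. The sample space is cut into infinitely many cells, each small in the Fisher metric of the mean parameter. The cells are then given finitely many colours, so that under any one distribution the colour usually identifies the cell. Reusing labels in this way is the principle of coding with side information [21], [22] and of periodic quantisation [6]. The work here lies in finding a colouring that serves all parameter values at once, although the cells vary without bound in size and shape.

### 1.1 Examples

**Example 1. Exponential distribution.** This family is the simplest for which no finite partition into intervals is uniformly efficient.

**Example 2. Normal samples.** For $n\ge3$ normal observations with unknown mean and variance, the statistic $(s_1,s_2)=(\sum x_i,\sum x_i^2)$ has the log-concave carrier $(s_2-s_1^2/n)^{(n-3)/2}$ on $\{s_2>s_1^2/n\}$. The case $n=3$ shows the cost of a curved boundary.

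**Example 3. Von Mises distribution.** Here $s(x)=(\cos x,\sin x)$ has compact range. The example shows that relative error bounds need some condition on the carrier.

### 1.2 Discretisation

Let $f(x;\theta)=\nu(x)\exp\{\theta^Ts(x)-\psi(\theta)\}$ be a minimal exponential family, with $s(x)\in\mathbb R^d$ and open natural parameter space $\Theta$. Its *carrier* is the image of the base measure under $s$. All bins constructed here are defined through $s$, so we take $s(x)=x$. The carrier is *log-concave* if it has a log-concave Lebesgue density. Write $\mu(\theta)=\nabla\psi(\theta)$ and $I(\theta)=\nabla^2\psi(\theta)$.

For a finite measurable partition $\mathcal B=\{B_k\}$, with null bins discarded, let $Y$ be the index of the bin containing $X$. Let $\pi_k(\theta)=P_\theta(B_k)$, and let $I_{\mathcal B}(\theta)$ be the Fisher information of $Y$.

**Definition 1.1.** A *geometric term of order $r$* is an expectation
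$$\tau(\theta)=E_\theta\prod_i\partial^{r_i}\ell(\theta)[v_{i1},\dots,v_{ir_i}],\qquad r_i\ge1,\quad\sum_ir_i=r,$$
where $\ell$ is the log-likelihood of $X$ and the $v_{ij}$ are directions in $\Theta$. The same expression for the log-likelihood of $Y$ is written $\tau_{\mathcal B}(\theta)$.

The metric, the skewness tensor, the $\alpha$-connections and their derivatives are linear combinations of such terms. Riemann and embedding curvatures are polynomials in them and in the inverse metric.

Theorem 4.2 of [2] assumes that $s$ is uniformly continuous with compact range. It provides a finite partition with additive errors $O(\epsilon)$ for the geometry as a whole and for the mean computed from bin labels, $O(\epsilon^2)$ for the information, and $O(\epsilon^3)$ for the skewness. The number of bins is not specified.

### 1.3 Structure of paper

Section 2 states the discretisation theorems, Section 3 the lower bounds, and Section 4 what remains open. Appendix 1 develops the geometric estimates and Appendix 2 contains the proofs.

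## 2 Uniform discretisation

### 2.1 Log-concave carriers

The main result is the following. Put
$$K_d(\epsilon)=\begin{cases}\epsilon^{-(2d-1)}\log(1/\epsilon),&d=1,3,\\ \epsilon^{-(2d-1)},&\text{otherwise.}\end{cases}$$

**Theorem 2.1.** *There are constants $C_d$ and $C_{d,r}$, depending only on their subscripts, with the following property. For every $d$-dimensional exponential family with log-concave carrier and every $0<\epsilon\le1/2$, there is a partition $\mathcal B$ with at most $C_dK_d(\epsilon)$ bins such that:*

*(a) for all $\theta\in\Theta$,*
$$(1-\epsilon^2)I(\theta)\preceq I_{\mathcal B}(\theta)\preceq I(\theta);$$

*(b) for all $\theta\in\Theta$ and every geometric term of order $r$ whose directions satisfy $v^TI(\theta)v\le1$,*
$$|\tau_{\mathcal B}(\theta)-\tau(\theta)|\le C_{d,r}\epsilon^2;$$

*(c) the map $\theta\mapsto\pi(\theta)$ is a smooth embedding of $\Theta$ in the simplex.*

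*Proof.* Given in Appendix 2. ∎

Part (a) controls the inverse metric. With (b), it shows that each connection and curvature tensor changes by $O(\epsilon^2)$ in a Fisher-orthonormal frame, uniformly on $\Theta$. Part (c) ensures that merging distant cells does not destroy identifiability, which has the following consequence for inference.

**Corollary 2.1.** *Let $\hat\theta_N$ and $\hat\theta_{N,\mathcal B}$ be the maximum likelihood estimates from $N$ observations and from their bin counts. For every $\theta\in\Theta$, $\sqrt N(\hat\theta_{N,\mathcal B}-\hat\theta_N)$ converges to a centred normal law with covariance*
$$I_{\mathcal B}(\theta)^{-1}-I(\theta)^{-1}\preceq\frac{\epsilon^2}{1-\epsilon^2}I(\theta)^{-1}.$$
*Further, if the carrier is multiplied by any measurable function with values in $[1,\kappa]$, the same partition satisfies (a) with $\kappa\epsilon^2$ in place of $\epsilon^2$.*

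*Proof.* Given in Appendix 2. ∎

### 2.2 General carriers

Additive bounds are much easier. They need no log-concavity, and a periodic grid gives them.

**Theorem 2.2.** *Let the carrier be arbitrary, and suppose that $E_\theta e^{|X-\mu(\theta)|}\le A$ on a set $\Theta_0\subset\Theta$. For $0<\epsilon\le1/2$ there is a partition with at most $\lceil8\epsilon^{-1}\log(1/\epsilon)\rceil^d$ bins such that*
$$|\tau_{\mathcal B}(\theta)-\tau(\theta)|\le C_{d,r,A}\epsilon^2$$
*for all $\theta\in\Theta_0$ and all terms of order $r$ whose directions have Euclidean length at most one.*

*Proof.* Given in Appendix 2. ∎

This contains Theorem 4.2 of [2]. When the range is compact one may take $\Theta_0=\Theta$. For small $\epsilon$ each bin then meets the range within a single cube of side $\epsilon$, so any choice of labels gives the mean to $O(\epsilon)$. Replacing $\epsilon$ by $\epsilon^{3/2}$ gives the stated order for the skewness.

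## 3 The number of bins

The next result shows that uniformity in $\theta$ costs more than the $\epsilon^{-d}$ bins needed at a single point. This is so even for one fixed family with compact support.

**Theorem 3.1.** *Let $0<H\le\infty$, and let the carrier be Lebesgue measure on*
$$\{(y,z)\in\mathbb R^{d-1}\times\mathbb R:\ |y|^2/2\le z\le H\}.$$
*Suppose that a possibly randomised statistic with $K$ values has Fisher information at least $(1-\epsilon^2)I(\theta)$ for all $\theta\in\Theta$, where $0<\epsilon\le1/2$. Then*
$$K\ge c\,\epsilon^{-1}\log(1/\epsilon)\quad(d=1),\qquad K\ge c\,\epsilon^{-(2d-1)}\quad(d\ge2),$$
*where $c>0$ depends only on $d$.*

*Proof.* Given in Appendix 2. ∎

Thus Theorem 2.1 is optimal up to a constant whenever $d\ne3$.

**Example 1 (continued).** By the case $d=1$, $H=\infty$, the optimal order is $\epsilon^{-1}\log(1/\epsilon)$. Intervals cannot be used. To see this, let $T$ be a standardised score and suppose that one bin $B$ has probability $1-\delta$. Since $ET=0$, the Cauchy–Schwarz inequality gives
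$$E\{E(T\mid Y)^2\}\le E(T^2;B^c)+\frac{E(T;B^c)^2}{1-\delta}\le\frac{(\delta\,ET^4)^{1/2}}{1-\delta}.\tag{3.1}$$
As the mean grows, the last interval takes all the probability, so the efficiency tends to zero.

**Example 2 (continued).** For $n=3$ this is, after rescaling, the case $d=2$, $H=\infty$. The optimal order is $\epsilon^{-3}$.

**Example 3 (continued).** Given any finite partition, let $x_0$ be a density point of one bin, and let $\theta=t\,s(x_0)$ with $t\to\infty$. The probability of that bin tends to one, while the score $\sin(X-x_0)$ has bounded kurtosis. By (3.1), the efficiency in this direction tends to zero. So Theorem 2.1(a) is false under the hypotheses of [2] alone.

## 4 Discussion and further work

For log-concave carriers, the local information geometry of a whole non-compact family can be reproduced by binning, in a simplex whose dimension depends only on $d$ and the accuracy. The bins are typically disconnected, and the proof establishes their existence without giving an efficient algorithm. For $d=3$ the worst-case order lies between $\epsilon^{-5}$ and $\epsilon^{-5}\log(1/\epsilon)$, and this gap is not closed here. The dependence of the constants on $d$, and the exact class of carriers admitting relative bounds, are also left open.

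## Appendix 1: On the geometry of the deviance

In this appendix the carrier is log-concave. Constants $c,C>0$ depend only on $d$ and may change from line to line. Two known facts are used.

**(F1)** A log-concave density $q$ with mean zero and identity covariance satisfies $q(0)\ge c$ and $q(z)\le Ce^{-c|z|}$.

Indeed, Theorem 5.14 of [16] gives $q\le C$ everywhere and $q\ge c$ on a fixed ball about zero. The convex set $\{q\ge c/e\}$ contains that ball and has bounded volume, hence bounded diameter. The decay follows by concavity of $\log q$.

In particular $\Theta$ is automatically open. The map $\mu$ is then a diffeomorphism onto the interior $\Omega$ of the support [7, Theorem 3.6]. Its inverse is $\hat\theta=\nabla\psi^*$, where $\psi^*$ is the Legendre transform of $\psi$.

**(F2)** Let $F$ be $\psi$ or $\psi^*$, let $x$ lie in its open domain, and put
$$r^2=(y-x)^T\nabla^2F(x)(y-x),\qquad D_F(y,x)=F(y)-F(x)-\nabla F(x)^T(y-x).$$
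If $r<1$, then $y$ lies in the domain and
$$(1-r)^2\nabla^2F(x)\preceq\nabla^2F(y)\preceq(1-r)^{-2}\nabla^2F(x).$$
If $r\le1/2$, then $D_F(y,x)\le r^2$. For every $y$ in the domain, $D_F(y,x)\ge r-\log(1+r)$.

These are the standard inequalities for self-concordant functions [17, §4.1]. As observed in [8], $\psi$ is self-concordant because $EZ^3\le2(EZ^2)^{3/2}$ for centred log-concave $Z$ [8, Lemma 2]. The property passes to $\psi^*$ by [18, §2.4].

For $x,m\in\Omega$, let $p_m$ be the density in the family with mean $m$, and put
$$\|z\|_x^2=z^T\nabla^2\psi^*(x)z,\qquad J(x)=\{\det\nabla^2\psi^*(x)\}^{1/2},\qquad D(x,m)=D_{\psi^*}(x,m).$$
Then $D(x,m)=\log\{p_x(x)/p_m(x)\}$ is half the deviance. The covariance of $p_x$ is $\nabla^2\psi^*(x)^{-1}$, so (F1) gives
$$cJ(x)\le p_x(x)=p_m(x)e^{D(x,m)}\le\sup p_x\le CJ(x).\tag{A.1}$$

To *standardise at $m$* is to change coordinates affinely so that $m=0$, $\hat\theta(m)=0$, $\psi(0)=0$ and $\|\cdot\|_m=|\cdot|$. We then write $p=p_m$ and $D(x)=D(x,m)=\psi^*(x)$, and take expectations under $p$.

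**Lemma A.1.** *For $x,m\in\Omega$:*

*(i) $\|x-m\|_m\le1+2D(x,m)$;*

*(ii) $1+D(y,m)\le(1+2r)\{1+D(x,m)\}$ if $\|y-x\|_x=r\le1/2$;*

*(iii) $\|z\|_m\le4\{1+D(x,m)\}\|z\|_x$ for all $z$.*

*Proof.* Part (i) follows from $r-\log(1+r)\ge(r-1)/2$. Now let $\|z\|_x=1/2$. By (F2),
$$D(x+z,m)+D(x-z,m)=2D(x,m)+D(x+z,x)+D(x-z,x)\le2D(x,m)+1.$$
Both terms on the left are non-negative, so convexity along the segment from $x$ to $x+z$ gives (ii). Applying (i) to $x\pm z$ and adding gives $2\|z\|_m\le4\{1+D(x,m)\}$, which is (iii). ∎

The next lemma is the source of the exponent $2d-1$. The exponent $2/(d+1)$ in it is the classical one for wet parts of convex bodies [4]. Exponential integrability of $D$ is studied in [11] and [19], and the use of a Hessian determinant as a Jacobian follows [14]. The weighted form needed here is proved directly.

**Lemma A.2.** *There is $\lambda_0\in(0,1]$, depending only on $d$, such that the following holds after standardising at any $m$. Let $W(x)=e^{\lambda_0|x|}$ and $u\ge0$. If $d\ge2$ and $\gamma=2/(d+1)$, then*
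$$E(W;D\ge u)\le Ce^{-\gamma u},\qquad\int_{D\le u}WJ\,dx\le Ce^{(1-\gamma)u}.$$
*If $d=1$, then $E(W;D\ge u)\le Ce^{-u/2}$ and $\int_{D\le u}J\,dx\le C(1+u)$.*

*Proof.* Let $d\ge2$. For integers $j\ge1$, the convex set $G_j=\{x\in\Omega:p(x)>e^{-j}\}$ lies in the ball of radius $Cj$ about zero. Let $G_j^r$ consist of those $x$ whose closed ball of radius $r$ lies in $G_j$. The volume of $G_j\setminus G_j^r$ is at most $r$ times the surface area of $G_j$, and so at most $Crj^{d-1}$.

If $x\in G_j^r$ and $|y-x|=r$, then (A.1) gives
$$e^{\hat\theta(x)^T(y-x)}=\frac{p_x(y)}{p_x(x)}\frac{p(x)}{p(y)}\le Ce^j.$$
Hence $|\hat\theta(x)|\le Cj/r$. The map $\hat\theta$ is injective with Jacobian $J^2$, so $\int_{G_j^r}J^2\le C(j/r)^d$. Markov's inequality with $r=t^{-\gamma}$ now gives, for every $t>0$,
$$\operatorname{vol}\{x\in G_j:J(x)\ge t\}\le Cj^d(r+t^{-2}r^{-d})\le Cj^dt^{-\gamma}.$$

Put $G_0=\emptyset$, and choose $\lambda_0$ so that $W\le e^{j/6}$ on $G_j$. On $G_j\setminus G_{j-1}$ we have $p\le Ce^{-j}$, and $D\ge u$ implies $J\ge ce^{u-j}$ by (A.1). Since $\gamma\le2/3$,
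$$E(W;D\ge u)\le C\sum_{j\ge1}e^{-5j/6}j^de^{-\gamma(u-j)}\le Ce^{-\gamma u}.$$
By (A.1) again, $\int_{D\le u}WJ\le C\sum_{0\le k\le u}e^kE(W;D\ge k)$, which gives the second bound.

For $d=1$, Chernoff's bound on each side of the mean gives $P(D\ge u)\le2e^{-u}$. For small $\lambda_0$ the first claim follows from (F1) and the Cauchy–Schwarz inequality. The second follows from the same summation without $W$. ∎

## Appendix 2: Proofs

A *decoder* at $\theta$ is a function $\hat X=\hat X(Y)$ with values in $\mathbb R^d$. It may depend on $\theta$, although the partition may not. In coordinates with $E_\theta X=0$, put
$$\Delta_\lambda=E_\theta\left[e^{\lambda(|X|+|\hat X|)}\min\{1,|X-\hat X|^2\}\right].$$

**Lemma A.3.** *For any carrier, suppose that $E_\theta X=0$ and $E_\theta e^{\lambda|X|}\le A$, where $\lambda>0$. Then $I-I_{\mathcal B}=E\operatorname{Cov}(X\mid Y)$. Every term of order $r$ with directions of length at most one satisfies $|\tau_{\mathcal B}-\tau|\le C\Delta_\lambda$, where $C$ depends only on $d,r,\lambda,A$.*

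*Proof.* We have
$$\log\pi_Y(\theta+t)-\log\pi_Y(\theta)=\log E(e^{t^TX}\mid Y)-\log Ee^{t^TX}.$$
So the binned score is $M=E(X\mid Y)$, which proves the identity. For $k\ge2$, the $k$th derivative of the binned log-likelihood is $\kappa_k(X\mid Y)-\kappa_k(X)$, where $\kappa_k$ denotes the cumulant tensor. Without binning, the score is $X$ and the $k$th derivative is $-\kappa_k(X)$.

Put $R=X-\hat X$, so that $M=\hat X+E(R\mid Y)$ and $X-M=R-E(R\mid Y)$. For integers $a\ge0$ and $b\ge2$, the conditional Jensen and Hölder inequalities give
$$E\{(1+|M|)^a|X-M|^b\}\le C\,E\{(1+|\hat X|)^a|R|^b+|R|^{a+b}\}\le C\Delta_\lambda.\tag{A.2}$$

Expand the product defining $\tau_{\mathcal B}$. The unconditional cumulants are bounded, and $|\kappa_k(X\mid Y)|\le CE(|X-M|^k\mid Y)$. By Hölder's inequality and (A.2), every summand containing a conditional cumulant is $O(\Delta_\lambda)$.

The remaining summand differs from $\tau$ by a bounded multiple of $EQ(M)-EQ(X)$, where $Q$ is a product of at most $r$ linear forms. In the Taylor expansion of $Q(X)$ about $M$, the linear term has mean zero and all later terms are covered by (A.2). ∎

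### Proof of Theorem 2.1

Let $\eta>0$ be smaller than a constant depending only on $d$. Put
$$\lambda=\frac{\lambda_0}{400d},\qquad U=\begin{cases}6\log(1/\eta),&d=1,\\(d+1)\log(1/\eta),&d\ge2.\end{cases}$$
For $d\ge2$ this gives $e^{-\gamma U}=\eta^2$ and $e^{(1-\gamma)U}=\eta^{-(d-1)}$.

**Step 1: cells.** Let $\mathcal N\subset\Omega$ be a maximal set of *centres* whose ellipsoids $\mathcal E(a)=\{x:\|x-a\|_a<\eta\}$ are disjoint. It is countable, and we fix an enumeration. By maximality and (F2), each $x\in\Omega$ satisfies $\|x-a\|_a\le3\eta$ for some centre $a$. Let $a(x)$ be the first such centre, and let $S_a=\{x:a(x)=a\}$.

Standardise at any $m\in\Omega$, and write $w(x)=e^{\lambda|x|}$. If $\|x-a\|_a\le3\eta$, then $\|x-a\|_x\le4\eta$, so Lemma A.1 gives
$$\frac1{1+8\eta}\le\frac{1+D(x)}{1+D(a)}\le1+8\eta,\qquad|x-a|\le12\eta\{1+D(a)\}.\tag{A.3}$$
In particular, if either $D(x)$ or $D(a)$ is at most $2U$, then $|D(x)-D(a)|\le1$ and $|x-a|\le1$.

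By (F2), $\int_{\mathcal E(a)}J\ge c\eta^d$ and $\int_{S_a}J\le C\eta^d$. The first bound, disjointness and Lemma A.2 give, for $d\ge2$,
$$\sum_{a:D(a)\le u}W(a)\le C\eta^{-d}e^{(1-\gamma)u}\qquad(0\le u\le2U).\tag{A.4}$$
The second bound and (A.1), together with Lemma A.1(i), give
$$P(S_a)\le C\eta^d\sup_{S_a}e^{-D},\qquad w\le C\eta^{-1/4}\ \text{ on }\{D\le2U+1\}.\tag{A.5}$$

Call the centres in $\mathcal A_m=\{a\in\mathcal N:D(a,m)\le U\}$ *active*. There are at most $C\eta^{-(2d-1)}$ of them if $d\ge2$. The same counting gives at most $C\eta^{-1}U$ if $d=1$.

**Step 2: decoding.** A colouring of $\mathcal N$ defines a partition, in which each bin is the union of the cells of one colour. The null set outside $\Omega$ is added to any bin.

Given $m$, order the centres with $D(a)\le2U$ by increasing $D(a)$, breaking ties by the enumeration. Decode each colour as the first active centre of that colour, or as $0$ if there is none. Say that $a$ *fails* unless it is the first active centre of its colour.

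If $a(X)$ does not fail, then $\hat X=a(X)$. By (A.3) and Lemma A.2, this event contributes at most $C\eta^2E\{w^2(2+D)^2\}\le C\eta^2$ to $\Delta_\lambda$. Steps 3 and 4 construct a colouring, with $K\le CK_d(\eta)$ colours, such that
$$E\{w(X)w(\hat X);\ a(X)\text{ fails}\}\le C\eta^2\qquad\text{for every }m\in\mathcal N.\tag{A.6}$$

**Step 3: colouring for $d\le2$.** Join two centres if both belong to some $\mathcal A_m$, $m\in\Omega$, and let $n=\max\{2,\sup_m|\mathcal A_m|\}$. This graph can be properly coloured with $17n$ colours. The argument is the sampling method of [10]; for related colouring results see [1].

Let $F$ be a finite set of centres spanning $e(F)$ edges. Form $F'$ by keeping each point independently with probability $1/n$. For an edge $ab$ with witness $m$, the event $F'\cap\mathcal A_m=\{a,b\}$ has probability at least $1/(en^2)$.

By strict convexity, the points $(x,\psi^*(x))$, $x\in F'$, are the vertices of a polytope of dimension at most three. Its graph is planar, so it has at most $3|F'|$ edges. The condition $D(x,m)\le U$ defines a half-space for these lifted points, and the vertices of a polytope in a half-space span a connected subgraph. On the event above, $ab$ is therefore an edge of the polytope.

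Taking expectations gives $e(F)\le3en|F|$. Every finite subgraph thus has a vertex of degree less than $17n$. Greedy colouring and compactness give the required colouring. Under it no active centre fails.

If $d=1$, then (A.5) and Lemma A.2 bound the left side of (A.6) by $C\eta^{-1/4}e^{-U/2}\le C\eta^2$.

If $d=2$, we also need the inactive cells to be spread over the colours. Standardise at any point. If $D(x)>1$, then $|x|>1/2$ by (F2), so one of the four vectors $v=\pm e_i/6$ has $v^Tx\ge1/18$. Also $\psi(v)\le1/36$ by (F2). Hence
$$D(x,\mu(v))=D(x)-v^Tx+\psi(v)\le D(x)-1/36.$$
For $u\ge1$, each set $\{D(\cdot,m)\le u+1/36\}$ is therefore covered by five sets of the form $\{D(\cdot,m')\le u\}$. By iteration, each colour occurs at most $5^{36(j+1)}$ times among centres with $D(a)\le U+j+1$.

For $j\ge0$, let $\Lambda_j$ be the event $U+j<D(a(X))\le U+j+1$. On it $D(X)\ge U-1+j/2$ by (A.3), so
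$$E\{W(X);\Lambda_j\}\le C\eta^2e^{-j/3}.$$
By (A.5), each inactive cell has probability at most $C\eta^2e^{-U}=C\eta^5$. By (A.4), the sum of $W(\hat X)$ over all colours is at most $C\eta^{-3}$. Consequently
$$E\{W(\hat X);\Lambda_j\}\le C\eta^25^{36j}.$$
Since $w^{400}\le W$, Hölder's inequality gives
$$E\{w(X)w(\hat X);\Lambda_j\}\le C\eta^2(e^{-j/3})^{399/400}(5^{36j})^{1/400}\le C\eta^2e^{-j/6}.$$
Summing over $j$ proves (A.6).

**Step 4: colouring for $d\ge3$.** Colour the centres independently and uniformly with $K=\lceil K_d(\eta)\rceil$ colours. Fix $m\in\mathcal N$ and standardise there. Whatever the colouring, centres with $D(a)>2U$ contribute at most $C\eta^{-1/4}\eta^4$ to (A.6).

For each other centre $a$, let $Z_a$ be the contribution of $S_a$ to (A.6), and let $\rho_a=E(w;S_a)$. By (A.5), $0\le Z_a\le z^*:=C\eta^{d-1/2}$. Reveal the colours in the order of Step 2. Then $Z_a$ is determined by the colours up to and including that of $a$. Given the earlier colours, its mean is at most the non-random number
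$$z_a=\begin{cases}\rho_aK^{-1}\sum_{b:D(b)\le D(a)}w(b),&a\text{ active},\\[2pt] \rho_a\{1+K^{-1}\sum_{b\in\mathcal A_m}w(b)\},&a\text{ inactive}.\end{cases}$$
By (A.4) and Lemma A.2, the inactive $z_a$ sum to at most $Ce^{-\gamma U}=C\eta^2$. The active ones sum to at most
$$\frac{C}{K\eta^d}E\{we^{(1-\gamma)D};D\le U+1\}\le\frac{C}{K\eta^d}\sum_{0\le k\le U+1}e^{(1-2\gamma)k}.$$
Here $1-2\gamma=(d-3)/(d+1)$, so the last sum is $O(U)$ for $d=3$ and $O(\eta^{-(d-3)})$ for $d\ge4$. In both cases $\sum_az_a\le C_1\eta^2$, for a constant $C_1$ depending only on $d$.

Since $e^t\le1+2t$ on $[0,1]$, successive conditioning bounds the mean of $\exp(\sum_aZ_a/z^*)$ by $\exp(2C_1\eta^2/z^*)$. The *bad event* $\sum_aZ_a>3C_1\eta^2$ therefore has probability at most
$$\exp(-C_1\eta^2/z^*)\le\exp(-c\eta^{-1/2}).$$

By (A.4), this event involves at most $\eta^{-C}$ centres. Conversely, each centre $a$ is involved in at most $\eta^{-C}$ bad events. To see this, standardise at $a$ and suppose that $D(a,m)\le2U$. By Lemma A.1(iii), the eigenvalues of $\nabla^2\psi^*(m)$ are at most $16(1+2U)^2$. By (A.1), $1=J(a)\le Ce^{2U}J(m)$. So all these eigenvalues lie in $[\eta^C,\eta^{-C}]$. Also $\|a-m\|_m\le1+4U$. The disjoint ellipsoids $\mathcal E(m)$ therefore have volume at least $\eta^C$ and lie in a ball of radius $\eta^{-C}$, which proves the count.

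The Lovász local lemma [3, Chapter 5] states that finitely many events can be avoided simultaneously if each has probability at most $q$, each is mutually independent of all but $k$ others, and $eq(k+1)\le1$. Here $q\le\exp(-c\eta^{-1/2})$ and $k\le\eta^{-C}$, so the condition holds for small $\eta$. Each bad event involves finitely many centres, so compactness of $\{1,\dots,K\}^{\mathcal N}$ gives a colouring that avoids them all. This proves (A.6).

**Step 5: all parameter values.** We now have $\Delta_\lambda\le C\eta^2$ at every $m\in\mathcal N$, in coordinates standardised there. Let $m'\in S_m$. In those coordinates, (F2) gives $|\hat\theta(m')|\le6\eta$ and $\|\cdot\|_{m'}\le2|\cdot|$, while $\psi\ge0$ by Jensen's inequality. Hence
$$p_{m'}(x)\le e^{6\eta|x|}p_m(x),\qquad\|x-m'\|_{m'}\le2|x|+1.$$
Provided $6\eta\le\lambda/2$, the decoder for $m$ therefore satisfies $\Delta_{\lambda/4}\le C\eta^2$ at $m'$, in coordinates standardised at $m'$. Take $\eta=c\epsilon$ with $c$ small. Lemma A.3 gives (a) and (b). Both persist under any finite refinement, since the same decoders remain available.

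**Step 6: embedding.** It suffices to refine by $2d+2$ further sets, which multiplies the number of bins by at most $2^{2d+2}$.

Let $A_0$ be a ball of radius $r$ whose closed concentric double lies in $\Omega$. For $x\in A_0$,
$$\theta^Tx+r|\theta|-\psi(\theta)\le\sup_{|y-x|\le r}\psi^*(y),$$
and the right side is bounded. Thus $P_\theta(A_0)\to0$ as $|\theta|\to\infty$. The same holds as $\theta$ approaches a finite boundary point of $\Theta$, where $\psi\to\infty$. So $\{\theta:P_\theta(A_0)\ge t\}$ is compact for every $t>0$.

For injectivity we use the dimension-reduction argument of [20]. Suppose that the pairs $\theta\ne\theta'$ not yet distinguished are covered by countably many connected analytic submanifolds of $\{\theta\ne\theta'\}$, of dimension at most $k$. Initially $k=2d$. Choose one pair on each submanifold. For each chosen pair, the sets $A$ with $P_\theta(A)\ne P_{\theta'}(A)$ form an open dense subset of the complete measure algebra of a fixed member of the family. Density holds because $A$ can be altered on a small set where the first density exceeds the second. By Baire's theorem, one set $A$ distinguishes all the chosen pairs.

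The analytic function $P_\theta(A)-P_{\theta'}(A)$ then vanishes identically on none of the submanifolds. Its zeros on them are covered by countably many connected analytic submanifolds of dimension at most $k-1$. After $2d+1$ such steps no pair remains.

For the refined partition, $\pi$ is injective. Its inverse is continuous because of $A_0$, and it is an immersion by (a). This proves (c). ∎

### Proof of Corollary 2.1

Birch's theorem [5] gives the usual linear expansion of a multinomial maximum likelihood estimate when $\pi$ is positive and smooth, has full rank, and has a continuous inverse. These conditions hold by Theorem 2.1(c). With $\xi=X-\mu(\theta)$, the two estimates therefore have influence functions $I_{\mathcal B}^{-1}E(\xi\mid Y)$ and $I^{-1}\xi$. Since $E\{E(\xi\mid Y)\xi^T\}=I_{\mathcal B}$, their difference has covariance $I_{\mathcal B}^{-1}-I^{-1}$. Part (a) gives the bound.

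For the last claim, write $\nu$ for the carrier and note that
$$e^{\psi(\theta)}v^T(I-I_{\mathcal B})v=\min_h\int\{v^Tx-h(Y(x))\}^2e^{\theta^Tx}\,\nu(dx).$$
Restricting to constant $h$ gives $e^{\psi(\theta)}v^TIv$. The change of carrier multiplies each of these minima by a factor in $[1,\kappa]$. ∎

### Proof of Theorem 2.2

Let $L=\lceil8\epsilon^{-1}\log(1/\epsilon)\rceil$, and let $Y=\lfloor X/\epsilon\rfloor\bmod L$, coordinatewise. Decode $Y$ as the unique point of $\epsilon(Y+L\mathbb Z^d)$ in $\mu(\theta)+[-L\epsilon/2,L\epsilon/2)^d$. Now move the origin to $\mu(\theta)$ and put $\lambda=1/(4\sqrt d)$. We always have $e^{\lambda|\hat X|}\le e^{L\epsilon/8}$. If $|X|<L\epsilon/2-1$, then $|X-\hat X|\le\sqrt d\,\epsilon$. Hence
$$\Delta_\lambda\le CA\epsilon^2+Ae^{L\epsilon/8}e^{-(3/4)(L\epsilon/2-1)}\le CA\epsilon^2,$$
and Lemma A.3 applies. ∎

### Proof of Theorem 3.1

We may assume that $\epsilon$ is small. Let $Y$ be the statistic and put $g_\theta(Y)=E_\theta(X\mid Y)$. The score of $Y$ is $g_\theta(Y)-\mu(\theta)$, also when $Y$ is randomised. So the hypothesis reads
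$$E_\theta(X-g_\theta)(X-g_\theta)^T\preceq\epsilon^2I(\theta).\tag{A.7}$$

Write $h=z-|y|^2/2$. When $H=\infty$, the parameter $\theta=(b/\sigma^2,-1/\sigma^2)$ gives the density
$$c\,\sigma^{-(d+1)}\exp\{-(h+|y-b|^2/2)/\sigma^2\},\qquad h\ge0.\tag{A.8}$$
Denote its covariance in the coordinates $(y,z)$ by $\Sigma_\theta$. All finite values of $H$ give linearly equivalent families, and only finitely many parameters are used below. We may therefore take $H$ so large that the carrier contains the test regions below, and that $z\le H$ has probability at least $1/2$ under each law (A.8) used. The true density is then at least (A.8) on the test regions, and $I(\theta)\preceq2\Sigma_\theta$.

*Case (i): $d\ge2$.* Let $R$ be the largest power of two not exceeding $c_0/\epsilon$, where $c_0$ is a small constant. Let $Q$ be uniform on $\{y\in[0,R)^{d-1},\,0\le h\le1\}$, a set of volume $R^{d-1}$. To each dyadic cube $\square\subset[0,R)^{d-1}$, with centre $b$ and side $\sigma\ge1$, attach the parameter $\theta$ of (A.8). Then $Q(\cdot\mid y\in\square)\le C\sigma^2P_\theta$. If $\hat y_\square$ denotes the first $d-1$ coordinates of $g_\theta(Y)$, (A.7) gives
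$$E_Q(|y-\hat y_\square|^2\mid y\in\square)\le C\epsilon^2\sigma^4.$$

Let $\sigma\ge2$ and $t>0$. The point $\hat y_\square$ lies in the same dyadic child of $\square$ as $y$, unless $y$ is within $t\sigma$ of that child's boundary or $|y-\hat y_\square|\ge t\sigma$. This exception has conditional probability at most $C(t+\epsilon^2\sigma^2/t^2)$, which is $C(\epsilon\sigma)^{2/3}$ for $t=(\epsilon\sigma)^{2/3}$.

Starting from $[0,R)^{d-1}$, pass repeatedly to the child containing $\hat y_\square$, choosing arbitrarily if there is none. This rule uses only $Y$. Summing over the dyadic scales, it misses the unit cube containing $y$ with $Q$-probability at most $C(\epsilon R)^{2/3}\le1/4$.

For a unit cube, (A.7) gives
$$E_Q\{(X-g_\theta)^T\Sigma_\theta^{-1}(X-g_\theta)\mid y\in\square\}\le C\epsilon^2.$$
Here $\det\Sigma_\theta$ does not depend on $b$, since changing $b$ amounts to a volume-preserving affine shear. By Markov's inequality, $X$ lies with probability at least $3/4$ in an ellipsoid of volume $C\epsilon^d$ about $g_\theta(Y)$.

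Each value of $Y$ thus determines one such ellipsoid, and these $K$ ellipsoids together have $Q$-probability at least $1/2$. Hence $CK\epsilon^d\ge R^{d-1}/2$, as required.

*Case (ii): $d=1$.* Let $n$ be the largest integer with $4^n\le c_0/\epsilon^2$. For $0\le j\le n$, let $Q_j$ be uniform on $[4^j,2\cdot4^j]$, and let $g_j=g_\theta$ for $\theta=-4^{-j}$. For $j\le i\le n$ we have $Q_j\le C4^{i-j}P_{-4^{-i}}$, so (A.7) gives
$$E_{Q_j}|X-g_i|^2\le C4^{i-j}\epsilon^216^i.$$
Let $\hat\jmath(Y)$ be the largest $i\le n$ with $g_i(Y)>\tfrac34 4^i$, or $0$ if there is none. Under $Q_j$ it equals $j$ unless $|X-g_i|\ge4^i/4$ for some $i\ge j$. This exception has probability at most $C4^n\epsilon^2\le1/4$. Also $|X-g_j|\le C\epsilon4^j$ with probability at least $3/4$.

At least $c/\epsilon$ values of $Y$ must therefore satisfy $\hat\jmath=j$. These sets of values are disjoint for different $j$, so $K\ge c(n+1)/\epsilon$. ∎
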